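\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\I}{\mathbb{I}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\KL}{KL}

\title{The Price of Policy-Agnostic Batch Bounds in Stochastic Bandits}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Provodin, Gajane, Pechenizkiy and Kaptein bound the regret of a batched bandit policy from both sides by its online regret, under assumptions on one fixed environment. We determine what it costs to have such bounds on a whole class of environments. On sub-Gaussian $K$-armed bandits, each bound can hold only as an identity, because no policy dominates any other. If rewards lie in $[-B,B]$, their assumption that average regret decreases raises the minimax regret to $\tilde\Theta(\min\{n,\sqrt{Kn}+KB\})$. In linear contextual bandits the bounds fail by polynomial factors. For $K\le d$ actions with Gaussian features and long horizons, the minimax regret among policies whose average regret grows by at most a factor $\Lambda\ge2$ is $\tilde\Theta\big(\sqrt{n(d+K\sqrt d/\Lambda)}\big)$. In particular, for $K=d$, every near-minimax policy has an environment in which running it in a single batch divides its regret by $\tilde\Omega(\sqrt d)$.
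\end{abstract}

\section{Introduction}

\textbf{Background and motivation.} A deployed bandit policy is usually updated only after a group of responses has arrived. Much of the literature designs new algorithms for this situation \cite{PRCS,GHRZ}, or wraps an online algorithm in a reduction \cite{JGS}. Provodin et al.\ \cite{P21} ask instead what happens to a given policy $\pi$ when its decision rule is frozen within batches of size $b$. For the resulting policy $\pi^b$, horizon $n$ and $M=n/b$ batches, their theorem reads
\begin{equation}\label{eq:main}
R_n(\pi)<R_n(\pi^b)\le b\,R_M(\pi).
\end{equation}
They assume that $\pi$ responds monotonically to information about the best arm, and that it \emph{improves over time}, meaning that $R_t(\pi)/t$ decreases. They give the argument for two arms and expect the bounds to extend to more arms and to contextual problems. Their later paper \cite{P22} treats linear bandits under further assumptions.

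These assumptions involve the environment, which the agent does not know. To rely on \eqref{eq:main}, one needs a policy for which it holds in every environment of a model class. We ask whether such a policy can still learn at the optimal rate.

Related questions have been studied elsewhere. In classification, Bousquet et al.\ \cite{BDKMMS} show that every learner can be given a monotone learning curve at small cost. Competing with a fixed baseline as well as with the best action is studied by Even-Dar et al.\ \cite{EKMW} and, for bandits, by Lattimore \cite{Lat}. The closest lower bound is that of M\"uller et al.\ \cite{MSSVC}: constant regret against a baseline that gives an arm probability $\delta$ can force regret of order $\sqrt{n/\delta}$. For a uniform baseline this order is $\sqrt{Kn}$. It does not exceed the minimax rate of $K$-armed bandits, nor the rate $\tilde\Theta(\sqrt{dn})$ of linear contextual bandits with $K\le d$ \cite{Auer,CLRS,LWZ}. Jin \cite{Jin} proves a lower bound $d^{3/4}\sqrt n$ for $K=d$ when action sets are chosen adaptively. The same exponent appears below for a different reason, as our features are i.i.d.

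\textbf{Main contribution.} First, we show that on sub-Gaussian $K$-armed bandits every policy is admissible, so no nontrivial inequality between the regrets of two policies holds on the whole class. Second, for rewards in $[-B,B]$, we show that improving over time costs an additive $\tilde\Theta(KB)$. Our main result concerns linear contextual bandits with Gaussian features. There we determine, up to logarithms, the trade-off between worst-case regret and the factor $\Lambda\ge2$ by which the two ends of \eqref{eq:main} may be out of order. The smallest factor compatible with near-minimax regret is $\tilde\Theta(1+K/\sqrt d)$.

\section{Problem formulation}

In each round $t\le n$, the agent chooses $A_t\in\{1,\dots,K\}$ and receives a reward $X_t$. We assume $K,n\ge2$ and write $N_a(t)$ for the number of plays of $a$ in the first $t$ rounds. The letters $c,C$ denote positive universal constants, and a tilde hides powers of $\log n$.

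\subsection{Environments, batch policies, and regret}

A \emph{$K$-armed environment} $\nu=(P_a)$ consists of reward distributions with means $\mu_a$. The regret is $R_t(\pi,\nu)=t\max_a\mu_a-\E\sum_{s\le t}X_s$. For $1\le B\le\infty$, let $\mathcal E_B$ be the class in which every $P_a$ is supported in $[-B,B]$, has mean in $[-1,1]$, and is $1$-sub-Gaussian about its mean.

In a \emph{Gaussian linear environment}, the agent first sees features $x_{t,a}\sim Q_a$, drawn independently over $t$ and $a$. Each $Q_a$ is a possibly degenerate Gaussian law on $\mathbb R^d$. The reward is $X_t=\langle x_{t,A_t},\theta\rangle+\xi_t$ with independent standard normal noise, and
\[
R_t(\pi,\nu)=\E\sum_{s\le t}\Big(\max_a\langle x_{s,a},\theta\rangle-\langle x_{s,A_s},\theta\rangle\Big).
\]
Neither $\theta$ nor the $Q_a$ are known. Let $\mathcal G_{K,d}$ be the class with $\|\theta\|\le1$ and $\E\|x_{t,a}\|^2\le1$ for all $a$.

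A policy maps each history to a decision rule, that is, a distribution over actions that may depend on the current features. Policies are measurable, may use internal randomness, and may depend on $n$. As in \cite{P21}, the \emph{batch specification} $\pi^b$ keeps the decision rule of the first round of each batch throughout that batch. In particular,
\[
R_n(\pi^n)=nR_1(\pi).
\]
The term $bR_M(\pi)$ is also the regret of a policy. This \emph{short policy} of \cite{P21} uses each decision rule $b$ times and keeps only the first observation.

\subsection{Improvement over time}

\begin{definition}
A policy is \emph{$\Lambda$-improving} on a class if $R_t(\pi,\nu)/t\le\Lambda R_s(\pi,\nu)/s$ for all $1\le s\le t\le n$ and all $\nu$ in the class.
\end{definition}

The case $\Lambda=1$ is the non-strict form of Assumption 2.2 in \cite{P21}. A $\Lambda$-improving policy satisfies, for every $M$,
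\begin{equation}\label{eq:outer}
R_n(\pi)\le\Lambda\,\frac nM\,R_M(\pi).
\end{equation}
This is the comparison between the two ends of \eqref{eq:main}, relaxed by the factor $\Lambda$. For $M=1$ it says $R_n(\pi)\le\Lambda R_n(\pi^n)$. Our lower bounds need \eqref{eq:outer} for a single $M$ only.

The following lemma shows that an inequality on $\mathcal E_B$ also constrains a policy outside $\mathcal E_B$.

\begin{lemma}\label{lem:rigid}
Suppose that $R_n(\pi,\nu)\le R_n(\pi',\nu)$ for all $\nu\in\mathcal E_B$, and put $F_a(\nu)=\E_{\nu,\pi}N_a(n)-\E_{\nu,\pi'}N_a(n)$. Then $F_a(\nu)=0$ for every $a$ and every $\nu$ whose arms have mean zero and finite support in $[-B,B]$, whether or not they are $1$-sub-Gaussian.
\end{lemma}

\begin{proof}
Fix a finite set $S\subset[-B,B]$ containing $-1,0,1$, and let $W$ be its diameter. On environments supported in $S$, summing over histories shows that $F_a$ is a polynomial in the masses $P_{a'}(x)$.

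Let $\varepsilon=e^{-2W^2}/W^2$, and let $X\in S$ equal $0$ with probability more than $1-\varepsilon$. Then $|\E X|\le1$. The variable $Y=X-\E X$ satisfies $|Y|\le W$ and $\E Y^2\le\varepsilon W^2$. For $|\lambda|\ge2W$ we have $\E e^{\lambda Y}\le e^{|\lambda|W}\le e^{\lambda^2/2}$. For $|\lambda|\le2W$, Taylor's formula gives $\E e^{\lambda Y}\le1+\frac12\lambda^2e^{2W^2}\E Y^2\le e^{\lambda^2/2}$. Hence $\mathcal E_B$ contains the relatively open set $U$ of environments whose arms all have full support in $S$ and mass more than $1-\varepsilon$ at $0$. Some members of $U$ have all means zero, as one sees by adjusting the masses at $\pm1$.

Take such a $\nu$, and let $\nu_h$ replace $P_a$ by $P_a+h(\delta_1-\delta_0)$. For small $h$ of either sign, $\nu_h\in U$ and
\[
0\le R_n(\pi',\nu_h)-R_n(\pi,\nu_h)=hF_a(\nu_h).
\]
By continuity, $F_a(\nu)=0$. So the polynomial $F_a$ vanishes on a nonempty open subset of the affine space defined by unit masses and zero means. It therefore vanishes on that whole space.
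\end{proof}

\section{Lower and upper bounds}

We begin with the $K$-armed model. One might expect a sensible policy to dominate a careless one, such as its own batch specification. On the standard sub-Gaussian class this never happens.

\begin{theorem}\label{thm:adm}
If $R_n(\pi,\nu)\le R_n(\pi',\nu)$ for all $\nu\in\mathcal E_\infty$, then equality holds for all $\nu\in\mathcal E_\infty$.
\end{theorem}

Thus, for every $\pi$, $K$, $n$ and $b$, if batching strictly hurts in one sub-Gaussian environment, it strictly helps in another. Likewise, if the upper bound in \eqref{eq:main} is strict in one such environment, it is false in another. A bound on the rewards makes improvement over time possible, at a price that is linear in the bound.

\begin{theorem}\label{thm:range}
Let $1\le B<\infty$.
\begin{enumerate}
\item If $R_n(\pi)\le R_n(\pi^n)$ on $\mathcal E_B$, then $\sup_{\mathcal E_B}R_n(\pi)\ge c\min\{n,\sqrt{Kn}+KB\}$.
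\item Some $1$-improving policy on $\mathcal E_B$ has $\sup_{\mathcal E_B}R_n\le C\min\{n,\sqrt{Kn\log n}+KB\log n\}$. Its average regret decreases strictly unless all means are equal.
\end{enumerate}
\end{theorem}

These two results use the exactness of the inequalities. In the contextual model, even approximate versions are expensive.

\begin{theorem}\label{thm:lower}
Let $d\ge2$, $n\ge d^9$, $1\le M\le n$ and $\Lambda\ge1$. If $\pi$ satisfies \eqref{eq:outer} on $\mathcal G_{K,d}$, then
\[
\sup_{\mathcal G_{K,d}}R_n(\pi)\ \ge\ c\sqrt{n\Big(d+\frac{\min\{K,d/M\}\sqrt d}{\Lambda\sqrt{\log d}}\Big)}.
\]
\end{theorem}

\begin{theorem}\label{thm:upper}
Let $K\le d\le n$ and $\Lambda\ge2$. Some $\Lambda$-improving policy on $\mathcal G_{K,d}$ has
\[
\sup_{\mathcal G_{K,d}}R_n(\pi)=\tilde O\bigg(\sqrt{n\Big(d+\frac{K\sqrt d}{\Lambda}\Big)}\bigg).
\]
\end{theorem}

Theorem \ref{thm:lower} with $M=1$ matches Theorem \ref{thm:upper} up to logarithms. Improvement over time up to a constant factor is therefore essentially free for $K\le\sqrt d$. For $K=d$ it raises the minimax regret from $\tilde\Theta(\sqrt{dn})$ to $\tilde\Theta(d^{3/4}\sqrt n)$.

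Conversely, let $K=d$ and let $\pi$ have worst-case regret at most $\rho\sqrt{dn}$. Then \eqref{eq:outer} fails in some environment whenever
\[
1\le\Lambda<\frac{c\sqrt{d/\log d}}{\rho^2M}.
\]
For $M=1$, the single-batch specification of $\pi$, which learns nothing, beats $\pi$ by this factor.

\section{Regret analysis}

\subsection{Sketch of the proofs}

\textbf{Without contexts.} Lemma \ref{lem:rigid} fixes the expected allocation whenever all means are zero. A rare extreme reward can move any mean to zero without being noticed, so the constraint spreads to environments with unequal means. This use of rare values goes back to Bahadur and Savage \cite{BS}, and Hoeffding \cite{Hoe} proved a related completeness theorem for moment-constrained families. The lemma makes the device available under a sub-Gaussian restriction. For the upper bound we use the LB-Prod algorithm of Zimmert and Marinov \cite{ZM} and their potential argument, keeping track of second moments. That updates linear in the reward can raise the expected payoff in every environment is known from \cite{BMS}.

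\textbf{With contexts.} We hide one informative action among decoys that look the same for $M$ rounds. The policy then plays it rarely at first. If that action is slightly bad, \eqref{eq:outer} forces the policy to keep playing it rarely. Detecting that its reward varies with the features by $\Delta$ takes about $\sqrt d/\Delta^2$ plays. This is the detection rate for regression \cite{ITV}, which we establish here under adaptive selection of the observations.

The matching policy plays uniformly until a test certifies that uniform play is costly. The test follows Kong and Valiant \cite{KV} and Kong, Valiant and Brunskill \cite{KVB}, who estimate an optimal value with fewer samples than learning requires. We add an allocation that respects the factor $\Lambda$. Afterwards uniform play is withdrawn gradually, much as noise is withdrawn in \cite{BDKMMS}.

\subsection{Proof of Theorem \ref{thm:adm}}

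Let $F_a$ be as in Lemma \ref{lem:rigid}. Since $R_n(\pi')-R_n(\pi)=\sum_a\mu_aF_a$, it suffices to show that every $F_a$ vanishes.

\textbf{Step 1 (Finite supports).} Let $\nu$ be any finitely supported environment. Replace each $P_a$ by $(1-h)P_a+h\delta_{-(1-h)\mu_a/h}$, which has mean zero. By the lemma, $F_a$ vanishes on the new environment. The runs of a policy in the two environments can be coupled to agree with probability at least $1-nh$. Hence $|F_a(\nu)|\le2n^2h$, and we let $h\to0$.

\textbf{Step 2 (General supports).} Let $\hat\nu$ consist of the empirical distributions of $m$ independent draws from each arm of $\nu$. A run in the random environment $\hat\nu$ can be coupled to agree with a run in $\nu$ unless the same draw is sampled twice. This has probability at most $n^2/m$. Since $F_a(\hat\nu)=0$ by Step 1, we get $|F_a(\nu)|\le2n^3/m$. Let $m\to\infty$. \qed

\subsection{Proof of Theorem \ref{thm:range}}

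\textbf{Step 1 (Lower bound).} Every policy has regret at least $\frac1{20}\min\{n,\sqrt{Kn}\}$ on some Bernoulli environment \cite{ACFS}. It remains to obtain the term $KB$.

Choose $a$ with $\Prob(A_1=a)\le1/K$, and put $\Delta=\min\{1,KB/(4n)\}$. In $\nu\in\mathcal E_B$, arm $a$ always pays $\Delta$ and the other arms pay $0$. The environment $\nu'$ differs only in that arm $a$ pays $-B$ with probability $h=\Delta/(B+\Delta)\le K/(4n)$.

All means in $\nu'$ are zero, so Lemma \ref{lem:rigid} with $\pi'=\pi^n$ gives $\E_{\nu'}N_a(n)\le n/K$. The reward $-B$ therefore appears with probability at most $hn/K\le1/4$. If it does not appear, the runs in $\nu$ and $\nu'$ agree under the natural coupling. Thus $\E_\nu N_a(n)\le n/2+n/4$, and
\[
R_n(\pi,\nu)\ge n\Delta/4=\min\{n/4,KB/16\}.
\]

\textbf{Step 2 (Improvement).} Start from the uniform distribution $p$, and let $0<\eta\le1/(2B)$. After playing $A\sim p$ and receiving $X$, set
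\[
p_a\leftarrow p_a(1+\eta Y_a),\qquad Y_a=X\Big(\I\{A=a\}-\frac{p_ap_A}{\|p\|^2}\Big).
\]
We have $\sum_ap_aY_a=0$ and $|\eta Y_a|\le1/2$, so $p$ remains a positive probability vector. Put $\bar\mu=\sum_ap_a^2\mu_a/\|p\|^2$. Every arm has second moment at most $2$. Hence, conditionally on the past,
\[
\E Y_a=p_a(\mu_a-\bar\mu),\qquad
\E Y_a^2\le2p_a+2p_a\sum_{a'}\frac{p_ap_{a'}}{\|p\|^2}\frac{p_{a'}^2}{\|p\|^2}\le4p_a.
\]
The expected change of $\langle p,\mu\rangle$ is $\eta\sum_ap_a^2(\mu_a-\bar\mu)^2$. So the expected regret per round decreases, strictly unless all means are equal, and the same holds for its running average.

\textbf{Step 3 (Regret).} Let $u$ mix an optimal arm, with weight $1-1/n$, and the uniform distribution, with weight $1/n$. Put $\Phi(p)=\sum_a(u_a/p_a+\log p_a)$. For $|y|\le1/2$ we have $(1+y)^{-1}\le1-y+2y^2$ and $\log(1+y)\le y$. The expected change of $\Phi$ in a round is therefore at most $-\eta\langle u-p,\mu\rangle+8\eta^2$. Initially $\Phi=K-K\log K$, and always $\Phi\ge\sum_a(1+\log u_a)\ge K-K\log(nK)$. Summing over rounds gives
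\[
R_n\le2+\frac{K\log n}{\eta}+8\eta n.
\]
Take $\eta=\min\{1/(2B),\sqrt{K\log n/n}\}$, and note that also $R_n\le2n$. \qed

\subsection{Proof of Theorem \ref{thm:lower}}

\textbf{Step 1 (The unconstrained rate).} This step is standard. Let $x_{t,1}\sim N(0,I_d/d)$, and let all other features be zero. Take $\theta=\gamma s$, where $\gamma=\frac12\sqrt{d/n}$ and $s$ is uniform on $\{\pm1\}^d$. Comparison with pure noise shows that the mutual information between $s$ and the history is at most $n\gamma^2/2=d/8$. By independence of the coordinates and Pinsker's inequality, the posterior mean $\hat s_t$ before round $t$ satisfies $\E\|\hat s_t\|^2\le d/4$.

Write $c_0=\E Z_+$ for a standard normal $Z$. The expected reward in round $t$ is at most $c_0\gamma\E\|\hat s_t\|/\sqrt d\le c_0\gamma/2$, while the optimal expected reward is $c_0\gamma$. So every policy has worst-case regret at least $c_0\sqrt{dn}/4$.

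\textbf{Step 2 (The environments).} Put $k=\lfloor d/2\rfloor$, $p=2M+2$ and $\kappa=\min\{K,\lfloor k/p\rfloor\}$. Then $\min\{K,d/M\}\le8(\kappa+1)$, so Step 1 proves the theorem if $\kappa<1000\Lambda$. Assume $\kappa\ge1000\Lambda$, and set
\[
m=\Big\lceil\frac{40\Lambda n}{\kappa}\Big\rceil,\qquad
L=\log\frac{en}{m},\qquad
\Delta=\Big(\frac{k}{200Lm^2}\Big)^{1/4},\qquad
\varepsilon=d^{-3/2}.
\]
From $k\ge4\kappa$ and $n\ge d^9$ we obtain
\[
4000\le k\le m\le n/20,\qquad km\ge n,\qquad 1\le L\le\log d,\qquad \Delta^2\le d^{-7}/40.
\]

Divide the coordinates into $\kappa$ private blocks of size $p$ and one shared block of size $k$, leaving the rest unused. An environment is specified by $k\times p$ matrices $G=(G_1,\dots,G_\kappa)$, an index $J\le\kappa$, and a vector $v\in\mathbb R^k$.

In each round, independently draw $\zeta_t\sim N(0,I_k)$ and vectors $y_{t,a}\in\mathbb R^p$ whose first coordinate is $1$ and whose other coordinates are standard normal. Actions $a>\kappa$ have zero features. For $a\le\kappa$, the feature $x_{t,a}$ is supported on private block $a$ and the shared block. The entries are
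\[
\begin{array}{c|cc}
&\text{private block }a&\text{shared block}\\\hline
d\,x_{t,a}&y_{t,a}&G_ay_{t,a}+\varepsilon\zeta_t\,\I\{a=J\}\\
\theta/d&-G_a^\top v/\varepsilon-(\Delta/8)\,e_1\I\{a=J\}&v/\varepsilon
\end{array}
\]
so that
\begin{equation}\label{eq:means}
\langle x_{t,a},\theta\rangle=\I\{a=J\}\big(\langle\zeta_t,v\rangle-\Delta/8\big).
\end{equation}

Call $G$ \emph{moderate} if $\sum_a\|G_a\|_F^2\le d^2/2$. If $G$ is moderate and $\|v\|\le2\Delta$, then
\[
\E\|x_{t,a}\|^2\le\frac{p+d^2/2+1}{d^2}\le1,\qquad \|\theta\|\le3d^{7/2}\Delta\le1.
\]
The environment then belongs to $\mathcal G_{K,d}$.

\textbf{Step 3 (The first $M$ rounds).} Take $v=0$, and give $G$ independent standard normal entries. Compare the law of the first $M$ rounds with a reference law in which the term $\varepsilon\zeta_t$ is deleted and rewards are pure noise. The reference law does not depend on $J$.

Let $Y$ be the $p\times M$ matrix with columns $y_{1,J},\dots,y_{M,J}$. Given $Y$, the shared blocks of $d\,x_{1,J},\dots,d\,x_{M,J}$ form $k$ independent centered Gaussian rows. Their covariance is $Y^\top Y+\varepsilon^2I$, against $Y^\top Y$ under the reference law. The features of the other actions are independent of these and have the same law in both cases. So the features contribute at most $\frac12k\varepsilon^2\,\E\tr(Y^\top Y)^{-1}$ to the relative entropy.

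The matrix $Y^\top Y$ dominates an $M\times M$ standard Wishart matrix with $2M+1$ degrees of freedom, whose inverse has expectation $I/M$. Hence $\E\tr(Y^\top Y)^{-1}\le1$. The rewards contribute at most $M\Delta^2/128$. The total is at most $1/(2d^2)$, so the total variation distance is at most $1/(2d)$.

For uniform $J$ and $t\le M$, this gives $\Prob(A_t=J)\le2/\kappa$. By Markov's inequality, $G$ is moderate with probability at least $1/2$. Therefore some moderate $G$ and some $J$ satisfy $\E N_J(M)\le4M/\kappa$. Fix them, and write $\Prob_v,\E_v$ for the resulting environments.

At $v=0$, equation \eqref{eq:means} gives $R_t=(\Delta/8)\,\E_0N_J(t)$. Thus \eqref{eq:outer} yields $\E_0N_J(n)\le4\Lambda n/\kappa$, and
\begin{equation}\label{eq:few}
\Prob_0(N_J(n)\le m)\ge0.9.
\end{equation}

\textbf{Step 4 (Detection).} With $G$ and $J$ fixed, $\zeta_t$ is a function of $x_{t,J}$. Define
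\[
V=\sum_{t:A_t=J}\zeta_t\zeta_t^\top,\qquad S=\sum_{t:A_t=J}(X_t+\Delta/8)\,\zeta_t.
\]
Modify $\pi$ so that it \emph{halts} just before any play of $J$ that would make $N_J>m$ or the running operator norm $\|V\|>16Lm$. After halting, it never plays $J$. Let $E$ be the event that it does not halt.

An $m\times k$ standard Gaussian matrix has norm above $\sqrt m+\sqrt k+z$ with probability at most $e^{-z^2/2}$ \cite{DS}. Take $z=2\sqrt{Lm}$ and a union bound over the at most $e^{Lm}$ sets of $m$ rounds. With probability at least $1-e^{-m}$, every set $T$ of at most $m$ rounds has $\|\sum_{t\in T}\zeta_t\zeta_t^\top\|\le16Lm$. Together with \eqref{eq:few}, this gives $\Prob_0(E)\ge0.89$.

For the modified policy, with its internal randomness included in the sample space, $d\Prob_v/d\Prob_0=\exp(\langle v,S\rangle-v^\top Vv/2)$. Let $\bar\Prob$ be the mixture over $v\sim N(0,\alpha I_k)$, where $\alpha=\Delta^2/k$. Gaussian integration gives
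\[
\frac{d\bar\Prob}{d\Prob_0}=\det(I+\alpha V)^{-1/2}\exp\Big(\frac\alpha2S^\top(I+\alpha V)^{-1}S\Big).
\]
Under $\Prob_0$, the vector $S$ is a sum of martingale differences, so $\E_0\|S\|^2=\E_0\tr V$. Using $\log\det(I+\alpha V)\le\alpha\tr V$ and $(I+\alpha V)^{-1}\succeq I-\alpha V$, we find that the first-order terms cancel:
\[
\KL(\Prob_0\|\bar\Prob)\le\frac12\E_0\big[\alpha\tr V-\alpha\|S\|^2+\alpha^2S^\top VS\big]\le8\alpha^2Lm\,\E_0\tr V.
\]
Since $(\|\zeta_t\|^2-2k)_+\le(\|\zeta_t\|^2-k)^2/(4k)$, and the right side has mean $1/2$, we have $\E_0\tr V\le2km+n/2\le3km$. Therefore
\[
\KL(\Prob_0\|\bar\Prob)\le24Lm^2\Delta^4/k=0.12.
\]
Pinsker's inequality gives $\bar\Prob(E)\ge0.64$.

\textbf{Step 5 (Regret over the horizon).} By Chebyshev's inequality, $\Delta/2\le\|v\|\le2\Delta$ with prior probability at least $0.99$. On $E$, the modified policy agrees with $\pi$ and plays $J$ at most $m$ times. So for some $v$ in this range, the original policy has $\Prob_v(N_J(n)\le m)\ge0.63$.

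Call round $t$ \emph{favorable} if $\langle\zeta_t,v\rangle\ge\Delta/4$. Rounds are favorable independently, each with probability above $0.3$. By Hoeffding's inequality, at least $n/4$ are favorable with probability at least $0.99$. Hence, with probability at least $1/2$, there are $n/4-m\ge n/5$ favorable rounds in which $J$ is not played. Each costs at least $\Delta/8$, so $R_n(\pi)\ge n\Delta/80$.

Finally, $m\le41\Lambda n/\kappa$, $L\le\log d$ and $\kappa\ge\min\{K,d/M\}/16$. Substituting these into $\Delta$ and combining with Step 1 proves the theorem. \qed

\subsection{Proof of Theorem \ref{thm:upper}}

Put $D=d+K\sqrt d/\Lambda$. We may assume $\Lambda\le K$, since replacing $\Lambda$ by $\min\{\Lambda,K\}$ at most doubles $D$. Let $\ell=20\log n$ and $w=1+\lfloor\log_2\Lambda\rfloor$.

The variables $\langle x_{t,a},\theta\rangle$ are independent $N(\mu_a,\sigma_a^2)$, with $\mu_a^2+\sigma_a^2\le1$. For independent standard normal $Z_a$, define
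\[
g_a=\E\max_{a'}(\mu_{a'}+\sigma_{a'}Z_{a'})-\mu_a,\qquad
r=\frac1K\sum_ag_a,\qquad
\delta_a=\max_{a'}\mu_{a'}-\mu_a.
\]
Playing $a$ without looking at the current features has expected regret $g_a$. A uniform play has expected regret $r$, and any decision rule has expected regret at most $\sum_ag_a=Kr$. Also $\delta_a\le g_a\le r+\delta_a$ and $r\le2+\sqrt{2\log K}\le\ell$.

\begin{lemma}\label{lem:test}
There is a universal $C_1\ge1$ with the following property. Let $m\ge1$ be an integer with $wKm\le n$, and let $\varepsilon\ge C_1\ell\sqrt{D/(Km)}$. There is a test that uses at most $wKm$ rounds, plays each action $N_a\le\Lambda m$ times, and chooses every action before seeing the current features. With probability at least $1-n^{-10}$:
\begin{enumerate}
\item if the test raises an alarm, then $r\ge\varepsilon/\Lambda$;
\item if it raises no alarm, then $r\le3\varepsilon$;
\item $\sum_aN_ag_a\le wKm(r+3\varepsilon)$.
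\end{enumerate}
\end{lemma}

\begin{proof}
\emph{Allocation.} First play each action $m$ times. Consider the matrix whose rows $x_s$ are the features played so far, and let $P$ be the orthogonal projection onto its column space. Let $T_a$ be the set of rounds in which $a$ was played, $N_a=|T_a|$, and $h_a=\sum_{s\in T_a}P_{ss}$. Call $a$ \emph{heavy} if $h_a/N_a>d/(Km)$. Repeat $w-1$ times: double $N_a$ for every heavy action, and recompute $P$.

Since $\sum_ah_a\le d$, the heavy actions have total count at most $Km$. Each doubling thus takes at most $Km$ rounds, and $N_a\le2^{w-1}m\le\Lambda m$.

The formula $P_{ss}=\sup_u\langle x_s,u\rangle^2/\sum_{s'}\langle x_{s'},u\rangle^2$, with $0/0=0$, shows that adding rows cannot increase $P_{ss}$. So an action that is not heavy never becomes heavy. At the end, each action either is not heavy or has $N_a=2^{w-1}m\ge\Lambda m/2$. Use $1+\sqrt{h_a}\le2+h_a$ and $K\le d$ in the first case, and $h_a\le d$ in the second. In both cases,
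\begin{equation}\label{eq:lev}
\frac{1+\sqrt{h_a}}{N_a}\le\frac{4D}{Km}.
\end{equation}

\emph{Estimation.} Let $\hat\mu_a$ be the average of the first $m$ rewards of $a$. Write the vector of all rewards as $X=f+\xi$, where $f$ holds the conditional means, so that $Pf=f$. Let $\Pi_a$ be the orthogonal projection onto the vectors supported on $T_a$ with sum zero. Put $H_a=P\Pi_aP$, and define $\hat\sigma_a\ge0$ by
\[
N_a\hat\sigma_a^2=\big(\|\Pi_aPX\|^2-\tr H_a\big)_+.
\]
With $q_a=\|\Pi_af\|$, we have
\[
\|\Pi_aPX\|^2=q_a^2+2\langle P\Pi_af,\xi\rangle+\xi^\top H_a\xi.
\]
Here $0\preceq H_a\preceq I$ and $\|H_a\|_F^2\le\tr H_a\le h_a$. The allocation ignores the rewards, so $\xi$ is standard normal given the features. By the Gaussian tail bound and the Laurent--Massart inequality \cite{LM}, each of the following bounds fails with probability at most $2e^{-\ell}$:
\[
|\hat\mu_a-\mu_a|\le2\sqrt{\ell/m},\qquad
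|\langle P\Pi_af,\xi\rangle|\le q_a\sqrt{2\ell},\qquad
|\xi^\top H_a\xi-\tr H_a|\le2\sqrt{h_a\ell}+2\ell.
\]

The successive entries of $f$ for action $a$ are i.i.d.\ $N(\mu_a,\sigma_a^2)$. For fixed $N$, the norm of the first $N$ entries after centering has the law of $\sigma_a\chi_{N-1}$. By Gaussian concentration, it is within $2+\sqrt{2\ell}$ of $\sigma_a\sqrt N$ except with probability $2e^{-\ell}$. A union bound over $a$ and $N\le n$ shows that all these bounds hold with probability at least $1-n^{-10}$. We work on this event.

For nonnegative numbers, $|x^2-q^2|\le\alpha q+\beta$ implies $|x-q|\le\alpha+\sqrt\beta$. Apply this with $x=\sqrt{N_a}\,\hat\sigma_a$ and $q=q_a$, and use \eqref{eq:lev}:
\[
|\hat\sigma_a-\sigma_a|\le C\sqrt{\ell(1+\sqrt{h_a})/N_a}\le2C\sqrt{\ell D/(Km)}.
\]
Let $\hat r$ and $\hat\delta_a$ be the plug-in estimates of $r$ and $\delta_a$. Then
\[
|\hat r-r|\le2\max_a|\hat\mu_a-\mu_a|+\sqrt{2\log(2K)}\,\max_a|\hat\sigma_a-\sigma_a|.
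\]
Since $D\ge K$, a large enough $C_1$ gives $|\hat r-r|\le\varepsilon$ and $|\hat\delta_a-\delta_a|\le\varepsilon$ for all $a$.

\emph{Alarm.} The test follows the allocation above, with one check before each doubling. If $\sum_{a\text{ heavy}}N_a\hat\delta_a>2\varepsilon Km$, it stops and raises an alarm. If it completes the allocation, it raises an alarm exactly when $\hat r>2\varepsilon$. The event above refers to the completed allocation, so early stopping does not affect its probability.

An early alarm implies
\[
\varepsilon Km<\sum_{a\text{ heavy}}N_a\delta_a\le\Lambda m\sum_ag_a=\Lambda mKr.
\]
A final alarm implies $r>\varepsilon$, and no alarm implies $r\le3\varepsilon$. This proves claims 1 and 2. The initial plays contribute $Kmr$ to $\sum_aN_ag_a$. Each doubling that is carried out contributes at most $\sum_{a\text{ heavy}}N_a(r+\delta_a)\le Km(r+3\varepsilon)$. This proves claim 3.
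\end{proof}

\textbf{Step 1 (The policy).} We use the following known guarantee for SupLinUCB \cite{Auer,CLRS,LWZ}. Suppose that $\|\theta\|\le1$, the features have norm at most $1$ and are chosen obliviously, and the noise is $1$-sub-Gaussian. Then the expected regret at a given horizon $T$ is $O(\sqrt{dT}\,\mathrm{polylog}(KT))$.

Our features all have norm at most $1+\sqrt{2\ell}$, except with probability $Kne^{-\ell}$. By Cauchy--Schwarz, the exceptional event contributes at most $1$ to the regret. Dividing features and rewards by $1+\sqrt{2\ell}$ and using the doubling trick therefore gives a \emph{base policy} with regret $\tilde O(\sqrt{dt})$ for all $t\le n$. Choose $\Gamma=\tilde O(\sqrt D)$ so that this regret is at most $\Gamma\sqrt t/20$ and $\Gamma\ge C_1\ell\sqrt{20wD}$.

Put $t_j=20wK2^j$ for $j\ge0$. Stage $j$ consists of the rounds in $(t_j/2,t_j]$. It begins with the test of Lemma \ref{lem:test}, run on fresh data with $m=2^j$ and $\varepsilon=\Gamma/\sqrt{t_j}$. Let $\tau$ be the first $t_j\le n$ whose test raises an alarm, and let $\tau=n$ if there is none.

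Up to round $\tau$, the policy plays uniformly whenever it is not testing. After $\tau$ there are no more tests. In a round $t>\tau$, it plays uniformly with probability $\sqrt{\tau/t}$, and otherwise gives the round to the base policy.

Let $\Omega$ be the event that the conclusions of the lemma hold for all tests that are started, imagining the last one completed if necessary. Then $\Prob(\Omega^c)\le n^{-9}$.

\textbf{Step 2 (Improvement).} Define
\[
U(t)=\sum_{s\le t}\min\{1,\sqrt{\tau/s}\},\qquad \varphi(t)=r\,\E U(t).
\]
The ratio $\varphi(t)/t$ is nonincreasing, and $\E U(t)$ is the expected number of uniform or test rounds up to $t$.

A stage that has started by round $t$ has $t_j/2<\min\{t,\tau\}$. The $t_j$ of these stages therefore sum to at most $4\min\{t,\tau\}\le4U(t)$. Test $j$ takes at most $t_j/20$ rounds, and it always satisfies $\sum_aN_ag_a\le\Lambda rt_j/20$. Hence the uniform rounds contribute between $\frac45\varphi(t)$ and $\varphi(t)$ to $R_t$, and the tests contribute at most $\Lambda\varphi(t)/5$.

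For the base policy, condition on the history up to $\tau<t$. If $\Lambda r\sqrt\tau\ge\Gamma$, its expected regret is at most
\[
\Gamma\sqrt t/20\le\Lambda r\sqrt{\tau t}/20\le\Lambda rU(t)/20.
\]
Otherwise claim 1 of the lemma has failed. That case contributes at most $n^{-9}Krt\le r/20\le\varphi(t)/20$. Altogether, since $\Lambda\ge2$,
\[
\tfrac45\varphi(t)\le R_t\le\Big(\tfrac{21}{20}+\tfrac\Lambda4\Big)\varphi(t)\le\tfrac45\Lambda\varphi(t).
\]
For $s\le t$, it follows that $R_t/t\le\frac45\Lambda\varphi(s)/s\le\Lambda R_s/s$.

\textbf{Step 3 (Regret over the horizon).} On $\Omega$ we have $r\sqrt\tau\le5\Gamma$. Indeed, if $\tau\le t_0$, then $r\sqrt\tau\le\ell\sqrt{20wK}\le\Gamma$. Otherwise some stage with $t_j\ge\tau/2$ ended without an alarm, and claim 2 gives $r\le3\Gamma/\sqrt{t_j}$.

On $\Omega$, the uniform rounds are therefore charged at most $rU(n)\le2r\sqrt{\tau n}\le10\Gamma\sqrt n$. By claim 3, the tests are charged at most
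\[
\sum_{j:\,t_j<2\tau}\frac{t_j}{20}\Big(r+\frac{3\Gamma}{\sqrt{t_j}}\Big)\le C\Gamma\sqrt n.
\]
The event $\Omega^c$ adds at most $2n^{-9}Krn\le\Gamma$ to these charges, and the base policy contributes at most $\Gamma\sqrt n/20$. Hence $R_n=O(\Gamma\sqrt n)=\tilde O(\sqrt{Dn})$. \qed

\section{Discussion and further directions}

The bounds \eqref{eq:main} are stated in \cite{P21} under assumptions on a fixed environment, and our results show how far they can be made uniform. Without contexts, improvement over time is compatible with near-minimax regret only when the reward range is $\tilde O(\sqrt{n/K})$, for $n\ge K$. With contexts and $K$ well above $\sqrt d$, a near-minimax policy must sometimes become polynomially worse than its own first decision rule.

Several questions remain open. Theorem \ref{thm:adm} gives no estimate of the size of the violations, which may be very small. Theorem \ref{thm:lower} covers the exact requirement $\Lambda=1$, but our matching policy needs $\Lambda\ge2$. That policy also relies on Gaussian features, so the price could be higher for general feature distributions. Finally, Theorem \ref{thm:lower} exceeds $\sqrt{dn}$ only when there are fewer than about $\sqrt d$ batches, and we have not shown that its dependence on $M$ is optimal.

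\end{document}
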